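# The Heat Cost of Memory in Stochastic Reservoir Computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir computer processes a time series by letting it drive a physical system, and it can use an input only while that system remembers it. We ask how much heat a stochastic reservoir must release per time step to recall, with capacity $C$, the input it received $\tau$ steps ago. We allow any Markov jump dynamics on any number of bits, and any readout. For analog inputs the answer is $(2+o(1))\,C\,k_BT\ln\tau$. For nearly perfect recall it is $2k_BT\ln(4\tau/(1-C))$, up to a vanishing additive error. Error correction, an external power supply and a time-symmetric clock cannot lower this cost. Digital inputs are more expensive, because a reservoir without a clock must time the runs of a repeated symbol. For every fixed finite alphabet the coefficient then rises from $2$ to at least $4\varphi^3\approx16.94$, where $\varphi$ is the golden ratio, and large alphabets approach this value.

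## I. Introduction

In reservoir computing, a fixed dynamical system turns the history of an input into a state, and a trained linear readout turns the state into an output. Performance is commonly measured by the capacity to reconstruct functions of past inputs [2, 3]. Summed over an orthogonal basis of tasks, these capacities give the information processing capacity (IPC).

Polloreno [1] studies stochastic reservoirs of $n$ bits whose readout may use all $2^n$ products of those bits. That work assumes polynomial energy consumption and, separately, polynomial memory, the latter to exclude error-corrected machines. It also raises the question of how noise is tied to dissipation. Here we ask how the two assumptions are related. *How far back can a reservoir remember on a given budget of heat per step?*

It is not clear that there should be any limit. High barriers hold a bit for as long as one likes at no cost. A delay line erases one symbol per step whatever its length, so its Landauer cost does not grow with the delay. We will see that the cost lies in keeping track of *when* each input arrived.

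Our first result, Theorems IV.2 and IV.4, determines the least heat needed for a given delay and capacity. The lower bound does not depend on $n$, and it is attained by a reservoir powered only by its analog input. Our second result, Theorems V.2 and V.4, concerns digital inputs without a clock, and shows that they cost more than eight times as much. It rests on a sharp inequality for the entropy that a jump process must produce to tell one unit of elapsed time from two.

## II. Background

The effect of noise on reservoir capacity is studied in [1, 4, 5]. Still et al. [6] bound dissipation by the nonpredictive information that a driven system holds, and recent work treats the energetics of quantum reservoirs [7, 8]. Chen and Limmer [9] relate entropy production to the error with which a reversible network tracks its input. Mancini et al. [10] optimize delayed information at fixed dissipation in small biochemical networks. We are not aware of an earlier determination of the heat cost of a delay over all architectures.

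Two results are particularly close. Riechers et al. [11] show that, under time-symmetric control, a logical operation on metastable memories that is not its own inverse costs about $k_BT\ln(1/\epsilon)$ at error rate $\epsilon$. This suggests a cost of order $\ln\tau$ for a bare shift register, but it does not exclude a redundant machine that tolerates constant $\epsilon$. Baumann et al. [12] show that $k$ fresh qubits per step sustain a memory of $e^{\Theta(k)}$ steps under depolarizing noise. Their bound needs a fixed noise floor, and their two exponents differ. We assume no noise floor and obtain the constants.

Several of our tools are borrowed. The expression of dissipation as a relative entropy of paths comes from [13, 14]. Folding a time interval at its midpoint is related to the relaxation bound of Shiraishi and Saito [15]. The convexity step in Theorem IV.2 is familiar from uncertainty relations based on fluctuation theorems [16]. Rescaling a current at quadratic cost is the method of Gingrich et al. [18] for proving the thermodynamic uncertainty relation [17]. Barato and Seifert [19] showed that externally driven clocks can be far cheaper than autonomous ones.

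We set $k_BT=1$ and write $H$ for entropy and $D$ for relative entropy. Throughout,
$$\ell=\ln\tau,\qquad L=\lceil\ell^2\rceil,\qquad \eta=1-C.$$
Asymptotic notation refers to $\tau\to\infty$. Implied constants may depend on the input law, the task and parameters declared fixed. In lower bounds they never depend on the reservoir.

## III. Reservoir Computers

We use the standard setting of stochastic thermodynamics [20].

**Definition III.1.** A reservoir has a finite state space $\Omega\subseteq\{0,1\}^n$ and receives i.i.d. inputs $u_t$, $t\in\mathbb Z$. During $(t-1,t]$ its state $X$ jumps from $x$ to $x'$ at rate $R_{u_t}(x,x')$. Such a reservoir is *autonomous*. More generally, in a *clocked* reservoir the rates may also be piecewise constant functions of the phase $s\in[0,1]$ within a step, symmetric under $s\mapsto1-s$.

We work in a stationary regime. At integer times $X_t$ has a fixed law $\rho$, and later inputs are independent of everything up to time $t$.

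**Definition III.2.** A jump releases heat $\ln[R(x,x')/R(x',x)]$, and $Q$ is the mean heat released per step. We assume that a rate vanishes only if its reverse does, and that rates and jump heats are bounded in $u$. A reservoir is *passive* if each jump heat equals $\mathcal E(x)-\mathcal E(x')$ for an energy $\mathcal E$ set by the current input and phase.

The lower bounds do not assume passivity, so they allow batteries and chemical fuel.

**Definition III.3.** Fix a bounded function $y$ such that $y(u_t)$ has mean zero and variance one. Put $Y_i=y(u_{-i})$ and
$$g_i(x)=\mathbb E[Y_i\mid X_0=x],\qquad m(i)=\mathbb E\,g_i(X_0)^2 .$$
Let $Q_{\rm aut}(\tau,C)$ and $Q_{\rm clk}(\tau,C)$ be the infima of $Q$ over autonomous and clocked reservoirs, of any size, with $m(\tau)\ge C$.

The products of the bits span all functions of the state. Thus $m(\tau)$ is the capacity of the readout of [1] for the task $y(u_{t-\tau})$. Clearly $Q_{\rm clk}\le Q_{\rm aut}$.

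We call the input *analog* if it is uniform on $[0,1]$ and $y$ is Lipschitz, as for the polynomial tasks of [3]. We call it *digital* if it takes values in a fixed finite alphabet, each letter having positive probability.

We need two facts about memory. The first says that the reservoir's estimates of the past move along by one place per step, with very little total error. Let $Z=(u_1,X_{1/2})$ and $h_i(Z)=\mathbb E[Y_i\mid Z]$.

**Lemma III.4.** *For integers $i\ge0$ and $t\ge1$,*
$$\mathbb E\big(g_i(X_0)-g_{i+t}(X_t)\big)^2=m(i)-m(i+t),\tag{1}$$
$$\mathbb E\big(g_i(X_0)-h_i(Z)\big)^2+\mathbb E\big(h_i(Z)-g_{i+1}(X_1)\big)^2=m(i)-m(i+1).\tag{2}$$
*Moreover, $m(i)\ge\mathbb E\,h_i(Z)^2\ge m(i+1)$.*

*Proof.* The variables $Y_i,X_0,Z,X_1,X_2,\dots$ form a Markov chain, and stationarity gives $\mathbb E[Y_i\mid X_t]=g_{i+t}(X_t)$. Each later estimate of $Y_i$ is therefore a conditional expectation of each earlier one. All claims follow from Pythagoras' theorem. ∎

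The second fact says that good estimates of an i.i.d. sequence must differ from their own shift.

**Lemma III.5.** *Let $\mathcal F$ be a $\sigma$-field, and suppose $e_i=\mathbb E[Y_i\mid\mathcal F]$ satisfies $\mathbb Ee_i^2\ge C$ for $0\le i<\tau$. Put $V=\sum_{i=1}^{\tau-1}(e_i-e_{i-1})^2$. Then, for fixed $\delta>0$,*
$$\Pr(V\ge\tau/L^3)\ge C-O(1/L),\tag{3}$$
$$\Pr(V\ge(2-\delta)\tau)\ge1-O(\eta+1/\tau).\tag{4}$$

*Proof.* Regard $e$ and $Y$ as vectors in $\mathbb R^\tau$, and let $A=\{V\ge\tau/L^3\}\in\mathcal F$. Since $\|Y\|^2$ has mean $\tau$ and variance $O(\tau)$, Jensen's inequality gives
$$\mathbb E[\|e\|^2;A]\le\mathbb E[\|Y\|^2;A]\le\tau\Pr(A)+O(\sqrt\tau).$$
Split the indices into $\lceil\tau/L\rceil$ intervals of length at most $L$, and let $\Pi$ project onto the vectors constant on each interval. Cauchy–Schwarz within each interval gives $\|e-\Pi e\|^2\le L^2V$. Also $\mathbb E\|\Pi e\|^2\le\mathbb E\|\Pi Y\|^2=\lceil\tau/L\rceil$. Hence
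$$\mathbb E[\|e\|^2;A^c]\le2\tau/L+1.$$
Adding these bounds and using $\mathbb E\|e\|^2\ge C\tau$ proves (3).

For (4), the sum $V_Y=\sum_{i=1}^{\tau-1}(Y_i-Y_{i-1})^2$ has mean $2(\tau-1)$ and variance $O(\tau)$. We have $\sqrt V\ge\sqrt{V_Y}-2\|Y-e\|$ and $\mathbb E\|Y-e\|^2\le\eta\tau$. Chebyshev's and Markov's inequalities finish the proof. ∎

## IV. Memory has a Logarithmic Heat Cost

Together, the lemmas say that a step on which the estimates fail to move causes a squared error of order $\tau$, while the mean squared error per step is at most $\eta$. Such steps must be rare. Thermal noise can produce one in two ways: the second half of a step can undo the first half, or the first half can undo the end of the preceding step. Suppressing each will cost $\ln\tau$. The next lemma treats both at once.

**Lemma IV.1.** *For a clocked reservoir, let $P$ be the law of $(X_0,Z)$ and $P'$ the law of $(X_1,Z)$. Then*
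$$Q\ge D(P\|P')+D(P'\|P).$$

*Proof.* Let $\Gamma$ and $\Gamma'$ be the laws of the paths $(X_s)_{0\le s\le1/2}$ and $(X_{1-s})_{0\le s\le1/2}$, each taken jointly with $u_1$. Let $\rho_u$ be the law of $X_{1/2}$ given $u_1=u$.

Consider a path $\gamma$ from $x$ to $x'$ that releases heat $Q(\gamma)$. By symmetry of the clock, its waiting factors are the same under $\Gamma$ and $\Gamma'$, while each jump rate is replaced by its reverse. Thus
$$\ln\frac{d\Gamma}{d\Gamma'}(u,\gamma)=Q(\gamma)+\ln\rho(x)-\ln\rho_u(x').$$
Each of the last two terms has the same mean under both laws. The mean of $Q(\gamma)$ under $\Gamma$ is the heat of the first half step. Under $\Gamma'$ it is minus the heat of the second half step. Subtracting gives $D(\Gamma\|\Gamma')+D(\Gamma'\|\Gamma)=Q$. Keeping only $u$ and the endpoints cannot increase relative entropy. ∎

**Theorem IV.2.** *For every input law, uniformly in $C\in(0,1)$,*
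$$Q_{\rm clk}(\tau,C)\ge2C\big(\ell-O(\ln\ell)\big)-O(1/\ell).\tag{5}$$
*If $\eta\ell\to0$ and $\eta\ge\tau^{-O(1)}$, then*
$$Q_{\rm clk}(\tau,C)\ge2\ln(4\tau/\eta)-o(1).\tag{6}$$

*Proof.* Take a reservoir with $m(\tau)\ge C$. With all sums over $1\le i<\tau$, define nonnegative functions of $(x,z)$ by
$$a^2=\sum_i\big(g_i(x)-h_i(z)\big)^2,\qquad b^2=\sum_i\big(g_i(x)-h_{i-1}(z)\big)^2,\qquad V=\sum_i\big(h_i(z)-h_{i-1}(z)\big)^2.$$
Then $V\le(a+b)^2$. Summing (2) over $0\le i<\tau$ gives
$$\int a^2\,dP+\int b^2\,dP'\le m(0)-m(\tau)\le\eta .$$
Put $\bar P=(P+P')/2$, and write $dP=(1+\zeta)\,d\bar P$ and $dP'=(1-\zeta)\,d\bar P$. By Cauchy–Schwarz,
$$(a+b)^2(1-\zeta^2)\le2a^2(1+\zeta)+2b^2(1-\zeta).$$
Integrating this inequality, and rewriting Lemma IV.1 in terms of $\zeta$, we obtain
$$\int V(1-\zeta^2)\,d\bar P\le2\eta,\qquad Q\ge\int F(\zeta^2)\,d\bar P,$$
where
$$F(s)=4\sqrt s\,\operatorname{artanh}\sqrt s=4\sum_{k\ge0}\frac{s^{k+1}}{2k+1}.$$
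The function $F$ is nonnegative, increasing and convex, and $F(1-\epsilon)=2\ln(4/\epsilon)-o(1)$ as $\epsilon\to0$.

Under $\bar P$ the coordinate $z$ has the law of $Z$. Let $p=\Pr(V\ge v)$. The conditional mean of $1-\zeta^2$ on $\{V\ge v\}$ is at most $2\eta/(pv)$. If this is less than one, Jensen's inequality gives
$$Q\ge p\,F\Big(1-\frac{2\eta}{pv}\Big).\tag{7}$$
By Lemma III.4, we may apply Lemma III.5 with $e_i=h_i(Z)$.

First take $v=\tau/L^3$, so that $p\ge C-O(1/L)$. If $p\le1/L$, then $C=O(1/L)$ and (5) follows from $Q\ge0$. Otherwise (7) gives $Q\ge p\,(2\ell-O(\ln\ell))$, which proves (5).

Next take $v=(2-\delta)\tau$. Under the hypotheses of (6), we have $p=1-o(1/\ell)$ and $\ln(\tau/\eta)=O(\ell)$. Hence (7) gives $Q\ge2\ln(2(2-\delta)\tau/\eta)-o(1)$. Letting $\delta\to0$ proves (6). ∎

We now turn to constructions. In each of them, a suitable finite string of input letters takes all states to a common state with positive probability. They therefore have fading memory and a unique stationary law. Partial recall will come from running an accurate reservoir part of the time.

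**Lemma IV.3.** *Suppose a reservoir with a unique stationary law has heat $Q$ and $m(\tau)\ge C_0$. For every $C\le C_0$, there are reservoirs with $m(\tau)\ge C$ and heat arbitrarily close to $(C/C_0)Q$. Autonomy and passivity are preserved.*

*Proof.* Assume $C<C_0$, and choose a fraction $j/J\le1$ slightly above $C/C_0$. Add a dial that jumps between any two of $J$ positions at rate $\nu$, releasing no heat. Keep the original rates when the dial is in one of $j$ active positions, and set them to zero otherwise.

As $\nu\to0$, every limit of stationary laws is stationary for $\nu=0$ and has a uniform dial. Its restriction to each active position is therefore $\rho/J$. The heat tends to $(j/J)Q$. The readout that equals $g_\tau$ on active positions and zero elsewhere has capacity tending to at least $(j/J)C_0>C$. ∎

**Theorem IV.4.** *For analog inputs, both $Q_{\rm aut}(\tau,C)$ and $Q_{\rm clk}(\tau,C)$ equal*
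$$2C\big(\ln\tau+O(\ln\ln\tau)\big)+O(1/\ln\tau),\tag{8}$$
*uniformly for $0<C\le1-1/\ell$. Under the hypotheses of (6), both equal*
$$2\ln\frac{4\tau}{1-C}+o(1).\tag{9}$$
*For digital inputs, (8) holds for $Q_{\rm clk}$. Passive reservoirs achieve all these values.*

*Proof.* Only the upper bounds remain. Divide $[0,1]$ into $q$ equal cells, and call the cell containing an input its letter. The states are the words $(a_0,\dots,a_\tau)$ with distinct adjacent letters, that is, the vertices of a Kautz graph. While the input has letter $b$, the only jumps are
$$(a_0,\dots,a_\tau)\ \rightleftharpoons\ (b,a_0,\dots,a_{\tau-1}),\qquad a_0\ne b,$$
with forward rate $k$ and backward rate $ke^{-\Delta}$. The reservoir is passive, with energy $-\Delta$ on words beginning with $b$ and zero elsewhere. In particular $Q\le\Delta$.

For fixed $b$, the jump graph is a disjoint union of stars. Each has a center beginning with $b$ and $q-1$ leaves. Put $\epsilon=(q-1)e^{-\Delta}$. Merging the leaves gives a two-state chain with rates $k$ and $k\epsilon$. From any starting point, the probability of being away from the center after time $t$ is therefore at most $\epsilon+e^{-kt}$.

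Suppose that no two adjacent letters among the last $\tau+1$ agree, and that each of those steps ends at a center. Then the state lists exactly those letters. Choose $\epsilon=1/q$ and $k=2\ln q$. Then $Q\le2\ln q$, and the list is wrong with probability at most
$$\pi=\frac{2\tau+1}{q}+\frac{\tau+1}{q^2}.$$

Let $\bar y(b)$ be the mean of $y$ on cell $b$. Its mean square over the cells is $1-O(q^{-2})$. The joint law of $a_\tau$ and the letter of $u_{-\tau}$ is invariant under permutations of the letters. If the two differ with probability $\pi'\le\pi$, it follows that
$$\mathbb E[Y_\tau\mid a_\tau]=\Big(1-\frac{q\pi'}{q-1}\Big)\bar y(a_\tau).$$
For $q\ge\tau$ we conclude that
$$1-m(\tau)\le\frac{2q\pi}{q-1}+O(q^{-2})=(1+o(1))\frac{4\tau}{q}.$$
Thus $q=(1+o(1))4\tau/\eta$ suffices, uniformly in $\eta\in(0,1)$. This proves (9). Applying Lemma IV.3 to the reservoir with $\eta=1/\ell$ proves (8).

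For a digital input with $q$ letters, add a blank letter and use words of length $2\tau+2$. The clock presents the input during the middle half of each step and the blank otherwise, so adjacent letters never agree. The list is wrong with probability at most $(2\tau+2)(\epsilon+e^{-k/4})$, where now $\epsilon=qe^{-\Delta}$. In stationarity the mean heat equals the mean work. Each of the two switches per step does work at most $\Delta$, so $Q\le2\Delta$. Taking $\epsilon=1/(\tau L)$ and $k$ large gives $m(\tau)\ge1-O(1/L)$ and $Q\le2\ell+O(\ln\ell)$. Lemma IV.3 again gives (8). ∎

Solving (8) for $C$ gives the slowest possible forgetting at fixed power.

**Corollary IV.5.** *For analog inputs and fixed $Q>0$, the supremum of $m(\tau)$ over reservoirs releasing heat at most $Q$ per step is $(1+o(1))\,Q/(2\ln\tau)$.*

## V. Connections to Timekeeping

An analog input changes at every step, and the register above uses these changes as its clock. A digital input repeats with positive probability. An autonomous reservoir must then measure how long a letter has been present. In this section we find the price of that measurement. Put
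$$\varphi=\frac{1+\sqrt5}{2},\qquad c=\frac{\varphi+\varphi^{-1}-2}{4}=\frac1{4\varphi^3},\qquad c_\delta=\frac{c+\delta}{1-\delta}.$$

### A. A lower bound for digital inputs

Let $p_t$ be the law at time $t$ of a finite jump process with constant rates as in Definition III.2, started from any law. Its entropy production during $[0,1]$ is
$$\Sigma=(\text{mean heat during }[0,1])+H(p_1)-H(p_0)\ge0.$$

**Lemma V.1.** *For every $\delta\in(0,1/2]$,*
$$\sum_x\min\{p_1(x),p_2(x)\}\ge\exp(-c_\delta\Sigma-7/\delta).$$

The proof is in Appendix A. Nothing is assumed about dissipation after time $1$. To see where $\varphi$ comes from, consider a fluctuation that completes the first unit of the evolution in time $\beta$. It costs at most $(\beta+\beta^{-1}-2)\Sigma/4$ in relative entropy. A slow and a fast fluctuation are confused if they finish one unit apart, and their bounds agree if their durations are reciprocal. This requires $\beta-\beta^{-1}=1$.

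**Theorem V.2.** *For every digital input and fixed $C\in(0,1)$,*
$$Q_{\rm aut}(\tau,C)\ge(4\varphi^3C-o(1))\ln\tau .$$

*Proof.* Take an autonomous reservoir with $m(\tau)\ge C$. Let $\tilde X$ be the process started at $X_0$ with the input held at $u_1$ forever. Define
$$G=(g_2,\dots,g_\tau),\qquad G'=(g_1,\dots,g_{\tau-1}),\qquad G''=(g_0,\dots,g_{\tau-2}).$$
Given $X_0$ and $u_1$, the event $u_2=u_1$ has probability at least $p_{\min}$, the least probability of a letter. Summing (1) therefore gives
$$\mathbb E\|G(\tilde X_1)-G'(X_0)\|^2\le1,\qquad\mathbb E\|G(\tilde X_2)-G''(X_0)\|^2\le2/p_{\min}.\tag{10}$$

We would like to apply Lemma V.1 conditionally on $X_0$, but this conditioning could add entropy production of order $n$. We condition on a short summary instead. Let $w$ be an independent standard Gaussian vector in $\mathbb R^{\tau-1}$, put $\alpha=\sqrt\tau/L^2$, and set
$$\xi'=\lfloor w\cdot G'(X_0)/\alpha\rfloor,\qquad\xi''=\lfloor w\cdot G''(X_0)/\alpha\rfloor,\qquad\omega=(w,u_1,\xi',\xi'').$$
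The integers $\xi'$ and $\xi''$ have mean absolute value at most $L^2+1$, so $H(\xi',\xi'')=O(\ln L)$.

Given $\omega$, the process $\tilde X$ is a jump process with constant rates. Let $\Sigma(\omega)$ be its entropy production during $[0,1]$. Since $H(X_1)=H(X_0)$ and $(w,u_1)$ is independent of $X_0$,
$$\mathbb E\,\Sigma(\omega)=Q+H(X_1\mid\omega)-H(X_0\mid\omega)\le Q+H(\xi',\xi'').\tag{11}$$

Call $\omega$ good if $|\xi'-\xi''|\ge5$. By (3) with $e_i=g_i(X_0)$, we have $\|G'(X_0)-G''(X_0)\|\ge\alpha\sqrt L$ with probability at least $C-o(1)$. For such $X_0$, the inner product of this difference with $w$ exceeds $6\alpha$ in absolute value with probability $1-O(L^{-1/2})$. So $\omega$ is good with probability at least $C-o(1)$.

Let $S_\omega=\{x:|w\cdot G(x)/\alpha-\xi'|\le2\}$. The overlap in Lemma V.1 for the conditioned process, which we call $\Lambda(\omega)$, satisfies
$$\Lambda(\omega)\le\Pr(\tilde X_1\notin S_\omega\mid\omega)+\Pr(\tilde X_2\in S_\omega\mid\omega).$$
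For good $\omega$, each of these two events forces the corresponding vector in (10) to have inner product at least $\alpha$ with $w$ in absolute value. Chebyshev's inequality gives
$$\mathbb E[\Lambda(\omega);\ \omega\text{ good}]\le(1+2/p_{\min})/\alpha^2=O(L^4/\tau).$$
Hence $\Lambda(\omega)\le L^5/\tau$ with probability at least $C-o(1)$. On this event, Lemma V.1 gives $c_\delta\Sigma(\omega)\ge\ell-5\ln L-7/\delta$. Elsewhere $\Sigma(\omega)\ge0$. Substitute into (11), let $\tau\to\infty$, and then let $\delta\to0$. ∎

### B. A matching reservoir

If repeats are rare, the reservoir seldom pays for timing beyond the first step of a run. We therefore use a timer that is as noisy as possible during that step and very precise afterward.

Fix $\kappa_0\in(0,c)$, $\epsilon>0$ and $M\ge2$. Define
$$\kappa(\theta)=\frac{\kappa_0}{(1+(\theta-1)_+/\epsilon)^2},\qquad\theta_0=0,\qquad d_k=\theta_{k+1}-\theta_k=\frac{\kappa(\theta_k)}{M\ell}.$$
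Let $K$ be the first index with $\theta_K\ge L+1$. The timer is a birth–death chain $k(t)$ on $\{0,\dots,K\}$, and $\theta_{k(t)}$ is its reading. Its rates are
$$R(0,1)=\frac1{d_0},\qquad R(k,k+1)=\frac M{d_k}\ \ (1\le k<K),\qquad R(k+1,k)=\frac{M-1}{d_k}\ \ (0\le k<K).$$
Because $\kappa$ is nonincreasing,
$$k\le M\ell\int_0^{\theta_k}\frac{d\theta}{\kappa(\theta)}.\tag{12}$$
In particular, $K$ is at most polynomial in $\ell$.

**Lemma V.3.** *Given $\kappa_0$, let $\epsilon$ be small enough and $M$ large enough. There is $\nu>0$ such that the timer started at $0$ satisfies*
$$1-\varphi<\theta_{k(t)}-t<1-\varphi^{-1}\qquad\text{for all }t\le L\tag{13}$$
*with probability $1-O(\tau^{-1-\nu})$. Moreover, $\theta_{k(1)}\to1$ in probability.*

The proof is in Appendix B. The interval in (13) has length one, so the reading at an integer time determines that time.

**Theorem V.4.** *There is a finite function $e$ on $(0,1)$, with $e(p)\to0$ as $p\to0$, such that for every digital input whose letters have probability at most $p$, and every fixed $C\in(0,1)$,*
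$$Q_{\rm aut}(\tau,C)\le\big(4\varphi^3+e(p)+o(1)\big)\,C\ln\tau .$$
*Passive reservoirs achieve this bound.*

*Proof.* Let the alphabet have $q$ letters. A state is a list $((a_0,k_0),\dots,(a_\tau,k_\tau))$ with distinct adjacent letters and $1\le k_i\le K$.

Under input $b$, give a list the position $k_0$ if $a_0=b$, and position $0$ otherwise. The position moves with the rates of the timer. The jump from $0$ to $1$ prepends $(b,1)$ and drops the last entry. The rate from $1$ to $0$ is split equally among the $(q-1)K$ possible predecessors. All other jumps change only $k_0$. This reservoir is passive. Its energy is zero at position $0$ and $-W(k)$ at position $k\ge1$, where
$$W(k)=\ln\frac{(q-1)K}{M-1}+(k-1)\ln\frac M{M-1}.$$
For large $\tau$ we have $W\ge0$.

Consider the runs of equal letters that meet the last $\tau+1$ steps, together with the run before them. Except with probability $O(\tau p^L)$, all have length at most $L$. Condition on such an input sequence.

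The earliest run ends at a positive position with probability $1-O(\tau^{-1-\nu})$. From position $0$ this follows from (13), and from other positions it follows by stochastic monotonicity of birth–death chains. A run that ends at a positive position leaves the next run starting at $0$. By induction and a union bound, with probability $1-O(\tau^{-\nu})$ all the later runs start at $0$ and obey (13). The state then determines their letters and lengths, and hence $u_{-\tau}$. Thus $m(\tau)\to1$.

Since all energies are nonpositive, the heat of a step is at most $W$ at its final position, with $W(0)=0$. By (12),
$$W(k)\le O(\ln\ell)+\frac{M\ell}{M-1}\int_0^{\theta_k}\frac{d\theta}{\kappa(\theta)}.$$
The exceptional events above contribute $o(1)$ to the mean, because $W(K)$ is at most polynomial in $\ell$. Outside them, a run of current length $r$ has reading at most $r+1$, and for $r=1$ the reading tends to $1$ in probability. The current length equals $r$ with probability at most $p^{r-1}$. Therefore
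$$\limsup_{\tau\to\infty}\frac Q\ell\le\frac M{M-1}\left[\frac1{\kappa_0}+\sum_{r\ge2}p^{r-1}\int_0^{r+1}\frac{d\theta}{\kappa(\theta)}\right].$$
The integrals grow polynomially in $r$, so the series is finite for $p<1$ and vanishes as $p\to0$. We may take $\kappa_0$ arbitrarily close to $c$ and $M$ arbitrarily large. Lemma IV.3 supplies the factor $C$. ∎

## VI. Discussion

### A. Error Correction and Repeated Shots

The proof of Theorem IV.2 shows why error correction does not remove the logarithm. A reservoir that misses a step holds a valid record of a slightly earlier history, so no consistency check on its contents can reveal the error.

Repeating the experiment does not help either. Several copies driven by the same input form one reservoir, and their heats add. The lower bounds apply to this total, even if the copies are decoded jointly.

### B. Power, Memory and Total Capacity

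By (5), recall at a fixed capacity $C$ requires $\ln\tau\le(1+o(1))Q/(2C)$. In this sense, the polynomial memory assumed in [1] follows from heat $O(\ln n)$ per step.

The total IPC behaves differently. Take the analog register with $C=1/2$ and $q=\Theta(\tau)$ a power of two, so that $2^n=q^{\tau+1}$ and $Q=O(\ln n)$. Let $B$ be the word formed by the last $\tau+1$ input letters. The indicators of the events $\{B=x\}$ are orthogonal tasks. Reading each from the indicator of $\{X_0=x\}$ and applying Cauchy–Schwarz gives
$$\mathrm{IPC}\ge\sum_{x\in\Omega}\frac{\Pr(B=X_0=x)^2}{q^{-\tau-1}\rho(x)}\ge(1-\pi)^2\,2^n .$$
Bounds on heat and memory alone therefore cannot give the polynomial IPC argued for in [1]. That argument also uses bounded derivatives with respect to the input, whereas our rates are step functions.

### C. Scope

The lower bounds concern classical states that are unchanged by time reversal, driven by i.i.d. inputs. They do not cover memory stored in momentum or quantum coherence, as in an optical delay line. Nor do they cover time-asymmetric control, which is used to approach the Landauer limit [21].

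Our constructions allow one jump to change many bits. We have not determined whether single-bit flips with bounded-range interactions can achieve the same constants.

## VII. Conclusion

We have found the least heat that a stochastic reservoir must release per step to recall a delayed input. To leading order it is $2C\,k_BT\ln\tau$ when the steps are marked by an analog input or by a time-symmetric clock. When the reservoir must time a digital input itself, the best coefficient over all fixed alphabets is $4\varphi^3$. The limits of long delay and fine input resolution therefore do not commute. For a given alphabet, such as fair bits, Theorems V.2 and V.4 fix the order $\ln\tau$ and leave the exact coefficient open.

## Appendix A: Proof of Lemma V.1

By continuity we may assume that $p_0$ is strictly positive. Since $1-\varphi^{-1}=2-\varphi$, the laws $p_1$ and $p_2$ arise from $p_{1/\varphi}$ and $p_\varphi$ through the same Markov kernel. A kernel cannot decrease overlap, so it suffices to bound
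$$\Lambda=\sum_x\min\{p_{1/\varphi}(x),p_\varphi(x)\}$$
from below. Paying for both changes of speed would lose a factor of two. We will condition on the endpoint, so that each trajectory pays for only one.

*Step 1: the cost of a current.* Let positive laws $r_t$ satisfy $\dot r_t(x)=\sum_{x'}j_t(x',x)$, where $j_t$ is antisymmetric and supported on the edges of the jump graph. For an edge $\{x,x'\}$, write $a=r_t(x)R(x,x')$, $a'=r_t(x')R(x',x)$ and $j=j_t(x,x')$. Define
$$\Psi(j)=\sup_{z\in\mathbb R}\big[jz-a(e^z-1)-a'(e^{-z}-1)\big].$$
Differentiating $D(r_t\|p_t)$ and using the master equation for $p_t$ gives the sum of this bracket over the edges, evaluated at
$$z=\ln\frac{r_t(x')}{p_t(x')}-\ln\frac{r_t(x)}{p_t(x)}.$$
Hence
$$\frac d{dt}D(r_t\|p_t)\le\sum_{\rm edges}\Psi(j),\tag{A1}$$
with equality if $j=ae^z-a'e^{-z}$ on every edge.

*Step 2: rescaling a current.* Let $\sigma=j\ln(a/a')$ and $\beta\in\{\varphi^{-1},\varphi\}$. We claim that, for every real $j$,
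$$\beta\,\Psi(j/\beta)\le c_\delta\,\sigma+\frac{10}\delta\Psi(j).\tag{A2}$$
When $j=a-a'$ this follows from the quadratic bound of [18].

Orient the edge so that $j\ge0$. Put $A=2\sqrt{aa'}$ and $f=\frac12\ln(a/a')$, and define $v,v'\ge0$ by $j=A\sinh v$ and $j/\beta=A\sinh v'$. Then
$$\Psi(j)=A\,B(f,v),\qquad B(f,v)=\int_v^f(\sinh z-\sinh v)\,dz .$$
Splitting the integral at $v$ gives
$$B(f,v')=B(f,v)+B(v,v')+(1-\beta^{-1})(f-v)\sinh v.\tag{A3}$$
Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives
$$B(v,v')=\sinh v\int_{1/\beta}^1\big(v-\operatorname{arsinh}(\lambda\sinh v)\big)\,d\lambda\le\tfrac12(1-\beta^{-1})^2\,v\sinh v .$$
Since $\sinh z/z$ increases on $(0,\infty)$, we also have $B(v\pm\delta v,v)\ge\frac12\delta^2v\sinh v$. The function $B(\cdot,v)$ is convex and vanishes at $v$. Treating the cases $|f-v|\le\delta v$ and $|f-v|>\delta v$ separately, we obtain
$$|f-v|\sinh v\le\delta v\sinh v+\frac2\delta B(f,v).$$
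With $\hat\sigma=2vj$ and $\sigma=2fj$, this says $|\sigma-\hat\sigma|\le\delta\hat\sigma+4\Psi(j)/\delta$. Multiply (A3) by $\beta A$ and use $\beta(1-\beta^{-1})^2=4c$. The result is
$$\beta\Psi(j/\beta)\le2\Psi(j)+c\hat\sigma+|\sigma-\hat\sigma|\le(c+\delta)\hat\sigma+\frac5\delta\Psi(j).$$
Finally, $(1-\delta)\hat\sigma\le\sigma+4\Psi(j)/\delta$ and $c_\delta<5/4$, which proves (A2).

*Step 3: conditioning.* We use Doob's transform. Let $\chi$ be a function on the states with values in $(0,1]$, and put
$$\bar\chi=\mathbb E\chi(X_1),\qquad\chi_t(x)=\mathbb E[\chi(X_1)\mid X_t=x],\qquad r_t=p_t\chi_t/\bar\chi\qquad(0\le t\le1).$$
The forward equation for $p_t$ and the backward equation for $\chi_t$ show that $r_t$ has current $j=ae^z-a'e^{-z}$, with $e^z=\chi_t(x')/\chi_t(x)$. So (A1) is an equality, and
$$D(r_0\|p_0)+\int_0^1\sum_{\rm edges}\Psi(j)\,dt=D(r_1\|p_1)\le\ln(1/\bar\chi).$$
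The curve $t\mapsto r_{t/\beta}$ on $[0,\beta]$ has current $j/\beta$. Applying (A1) to it, and then (A2), gives
$$D(r_1\|p_\beta)\le D(r_0\|p_0)+\int_0^1\sum_{\rm edges}\beta\Psi(j/\beta)\,dt\le c_\delta\Sigma_\chi+\frac{10}\delta\ln\frac1{\bar\chi}.\tag{A4}$$
Here
$$\Sigma_\chi=\int_0^1\sum_{\rm edges}\sigma\,dt=Q_\chi+H(r_1)-H(r_0),\qquad Q_\chi=\int_0^1\sum_{\rm edges}j\ln\frac{R(x,x')}{R(x',x)}\,dt .$$
The quantity $\bar\chi Q_\chi$ is linear in $\chi$, and equals the mean heat when $\chi=1$. The two ends of (A4) are continuous in $\chi$, so the inequality between them extends to indicators of nonempty sets.

*Step 4: combining the two speeds.* Partition the states into $S_{1/\varphi}$ and $S_\varphi$, so that $p_\beta$ is the smaller of the two laws on $S_\beta$. Omit a part if it is empty. Jensen's inequality gives
$$-\ln\Lambda\le\sum_\beta\sum_{x\in S_\beta}p_1(x)\ln\frac{p_1(x)}{p_\beta(x)}\le\sum_\beta p_1(S_\beta)\,D\big(p_1(\cdot\mid S_\beta)\,\|\,p_\beta\big).$$
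Apply (A4) with $\chi$ the indicator of $S_\beta$. Let $J$ record which part contains $X_1$. The weighted sum of the terms $\Sigma_\chi$ is
$$(\text{mean heat})+H(X_1\mid J)-H(X_0\mid J)=\Sigma-H(J\mid X_0)\le\Sigma .$$
Therefore $-\ln\Lambda\le c_\delta\Sigma+10H(J)/\delta\le c_\delta\Sigma+7/\delta$. ∎

## Appendix B: Proof of Lemma V.3

For $\beta\in\{\varphi^{-1},\varphi\}$, put
$$\gamma=\frac{\beta^{-2}-1}{4\kappa_0},\qquad s(\theta)=\frac{2\gamma}{1+\sqrt{1+4\gamma\kappa(\theta)}},\qquad I=\int_0^\infty\kappa s^2\,d\theta .$$
The number under the square root lies between $1$ and $\beta^{-2}$. Hence $s$ is monotone and Lipschitz, and
$$s+\kappa s^2=\gamma,\qquad\kappa s\ge-\tfrac12,\qquad|s|\le2|\gamma|.$$
On $[0,1]$ we have $s=(\beta^{-1}-1)/(2\kappa_0)$, while $\int_1^\infty\kappa\,d\theta=\kappa_0\epsilon$. Substituting gives
$$\gamma(1-\beta)-I\ge\frac c{\kappa_0}-4\gamma^2\kappa_0\epsilon .$$
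Since $\kappa_0<c$, for small $\epsilon$ and large $M$ there is $\nu>0$ such that, for both values of $\beta$,
$$\gamma(1-\beta)-(1+1/M)I\ge1+\nu.\tag{B1}$$

Write $s_k=s(\theta_k)$ and $\kappa_k=\kappa(\theta_k)$, and define
$$\psi(k)=\prod_{i<k}(1+\ell s_id_i)=\prod_{i<k}(1+\kappa_is_i/M).$$
Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we find
$$\ln\psi(k)\ge\ell\Big[\gamma\theta_k-(1+1/M)\sum_{i<k}d_i\kappa_is_i^2\Big]\ge\ell\big[\gamma\theta_k-(1+1/M)I\big]-O(1).\tag{B2}$$
The last step compares a Riemann sum of mesh $O(1/\ell)$ with the integral of the bounded monotone function $\kappa s^2=\gamma-s$.

Let $\mathcal L$ be the generator of the timer. At $k=0$ we have $\mathcal L\psi/\psi=\ell s_0\le\ell\gamma$. For $1\le k<K$,
$$\frac{\mathcal L\psi}{\psi}(k)=\ell\left[Ms_k-(M-1)s_{k-1}+\frac{(M-1)\kappa_{k-1}s_{k-1}^2}{M+\kappa_{k-1}s_{k-1}}\right]\le\ell\gamma+M\ell(s_k-s_{k-1})\le\ell\gamma+O(\kappa_{k-1}).$$
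The process
$$N_t=\psi(k(t))\exp\Big(-\int_0^t\frac{\mathcal L\psi}{\psi}(k(t'))\,dt'\Big)$$
is a positive martingale with $N_0=1$. Stop it at time $L$ or at the first violation of (13), whichever comes first. Before then $k(t)<K$, and for large $\tau$ we have $\theta_{k(t)-1}\ge t-1$ whenever $k(t)\ge1$. Since $\kappa$ is nonincreasing and integrable, the terms $O(\kappa_{k-1})$ contribute $O(1)$ to the exponent.

Use $\beta=\varphi^{-1}$, for which $\gamma>0$, to treat a violation of the upper inequality in (13). Use $\beta=\varphi$, for which $\gamma<0$, to treat the lower one. In either case $\gamma(\theta_{k(t)}-t)\ge\gamma(1-\beta)$ at the time of the violation. By (B1) and (B2), at that time
$$\ln N_t\ge(1+\nu)\ell-O(1).$$
Optional stopping bounds the probability of each kind of violation by $O(\tau^{-1-\nu})$.

Finally, the reading has drift exactly one at every $k<K$. Thus $\theta_{k(t)}-t$, stopped as above, is a martingale, and its variance grows at rate at most $2M\max_kd_k=O(1/\ell)$. Hence $\theta_{k(1)}\to1$ in probability. ∎
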